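# Sharp limits on the guaranteed convergence rate for solving a linear equation by quantum annealing in the Boltzmann model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shalgin and Tikhomirov modelled a quantum annealer as a Boltzmann sampler with inverse temperature $\beta^2$. For iterative algorithms solving $ax=b$ they obtained a guaranteed rate, that is, an asymptotic factor by which the error shrinks per call. We determine how large this rate can be. With the objective $(ax-b)^2$, no encoding guarantees more than $(1+o(1))e^{\gamma/2}\beta$ as $\beta\to\infty$, where $\gamma$ is Euler's constant. We then allow any decoding and any Ising energy on $N$ qubits with coefficients bounded by 1, in which the residual enters only the local fields, affinely and with slopes bounded by 1. For fixed $\beta$ and $N\to\infty$, the best guaranteed rate in this class is $(2e^{\gamma/2}+o(1))\beta\sqrt N$. Finally, we consider algorithms that choose such energies adaptively, seeing only the samples and the signs and binary exponents of the residuals. For large $N$ and almost every $b$, their true rate exceeds this value by a factor of at most $1.3$.

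**Keywords:** quantum annealing, linear equation, Boltzmann distribution, convergence rate, lower bound, exponential family.

## 1. Introduction

A quantum annealer [1] searches for the minimum of an Ising energy
$$
\sum_i h_i\sigma_i+\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad \sigma\in\{-1,1\}^N. \tag{1}
$$
Its temperature is positive and its coefficients are bounded, so the minimum is not always found. The output is commonly modelled as a sample from a Boltzmann distribution [2].

A linear equation is brought to the form (1) by writing the unknown in binary and squaring the residual [3, 4]. One call gives only a few digits, so the procedure is repeated on the rescaled residual. In [5] the geometry of the search region is modified to speed up this iteration, and in [6] its contraction ratio is optimized.

Shalgin and Tikhomirov [7] analysed the iteration for $ax=b$ under Boltzmann noise. With infinitely many qubits the noise is normal. For that case they proved convergence with every rate in $[1,e^{\gamma/2}\beta)$ and with no rate above $2e^{\gamma/2}\beta$. They also gave a general criterion that assigns a guaranteed rate to an algorithm. In their computations this rate grows with the number of qubits but stays below the continuous limit. This leaves open whether a different encoding, energy or use of the samples can do better.

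Two other lines of work bear on the question. Nested quantum annealing correction [8] lowers the effective temperature by replacing each spin with a ferromagnetic clique. In metrology, the no-go theorems of [9, 10] show that a non-adaptive $N$-body probe covering a fixed parameter range has mean square error at least of order $1/N$. These theorems suggest the order $\sqrt N$. They do not bound the convergence rate, which is governed by the mean *logarithm* of the error. A lower bound on the mean square gives no lower bound on that quantity.

In this paper we prove an asymptotically sharp lower bound on the mean logarithm of the estimation error in an exponential family (Lemma 1). It implies that, for the objective of [7], the normal limit has asymptotically the best guaranteed rate among all encodings (Theorem 1). For bounded Ising energies in which the residual enters only the fields, affinely and with slopes at most 1, the best guaranteed rate is asymptotic to $2e^{\gamma/2}\beta\sqrt N$ (Theorems 2 and 3). The example attaining it uses cliques of order $N^{1/3}$ qubits. Adaptive algorithms that see only samples, signs and exponents gain at most a further factor $1.3$, for large $N$ and almost every $b$ (Theorem 4).

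Section 2 defines the classes of algorithms. Section 3.1 treats the least-squares objective, and Section 3.2 gives the general bound. The matching example is constructed in Section 3.3. Adaptive algorithms are considered in Section 3.4.

## 2. Preliminary constructions

As in [7], let $1/2\le a<1$ and $x_0=0$. Write a nonzero residual as
$$
b-ax_n=s_nu_n,\qquad s_n\in\{\pm2^l:l\in\mathbb Z\},\quad u_n\in(1/2,1].
$$
We call $s_n$ the *scale* of the residual. The number $u_n$ is passed to the annealer. If the residual vanishes, the iteration stops.

**Definition 1.** An *affine step* consists of a finite set $\Omega$ and functions $G,M,f:\Omega\to\mathbb R$, which may depend on $a$ and $\beta$. Given $u\in[1/2,1]$, the annealer returns $\omega\in\Omega$ with probability
$$
P_u(\omega)\propto e^{-\beta^2(G(\omega)-uM(\omega))}. \tag{2}
$$
The next approximation is $x_{n+1}=x_n+s_nf(\omega_n)$, where $\omega_n$ is a fresh sample from $P_{u_n}$. The *strength* of the step is $\beta^2(\max M-\min M)$.

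**Definition 2.** An affine step is a *least-squares step* if its energy, up to a term independent of $\omega$, equals $(af(\omega)-u)^2$ plus an arbitrary penalty independent of $u$. Equivalently, $M=2af$.

An affine step is an *$N$-qubit step* if its energy has the form (1), the $J_{ij}$ do not depend on $u$, and the $h_i$ are affine functions of $u\in[1/2,1]$ with
$$
|h_i(u)|\le1,\qquad |h_i'|\le1,\qquad |J_{ij}|\le1 .
$$

Least-squares steps cover all encodings, including redundant ones and those with auxiliary qubits. An $N$-qubit step has strength at most $2\beta^2N$, and its decoder $f$ is arbitrary. The sign-aware algorithms of [7, Section 3.4] belong to both classes.

Let $q(\cdot,u)$ be the quantile function of $f$ under $P_u$. The criterion of [7] uses the quantity
$$
E=\int_0^1\ln r(\eta)\,d\eta,\qquad r(\eta)=\sup_{1/2\le u\le1}\Big|1-\frac{a\,q(\eta,u)}{u}\Big| .
$$

**Proposition 1** ([7, Theorem 2]). *If $0<\rho<e^{-E}$, then $\rho^n(x_n-b/a)\to0$ almost surely.*

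We call $e^{-E}$ the *guaranteed rate*. By definition,
$$
E\ \ge\ \mathbb E_u\ln|1-af/u|\qquad\text{for every }u\in[1/2,1]. \tag{3}
$$
Throughout, $\xi$ is a standard normal variable. Recall that $\mathbb E\ln|\xi|=-\ln(\sqrt2\,e^{\gamma/2})$.

## 3. Limits to improving the solution

### 3.1. Models based on the least-squares objective

**Theorem 1.** *For $\beta\ge1$, every least-squares step satisfies*
$$
E\ \ge\ -\ln(e^{\gamma/2}\beta)-10\beta^{-2/5}.
$$

**Remark 1.** The normal model of [7] has exactly $E=-\ln(e^{\gamma/2}\beta)$. So no encoding or penalty improves its guaranteed rate by more than a factor $1+O(\beta^{-2/5})$, however many qubits are used.

The proof rests on the following lemma, which is used in all our lower bounds.

**Lemma 1.** *Let $P_\theta(\omega)=\mu(\omega)e^{\theta y(\omega)-K(\theta)}$ be probability distributions on a finite set $\Omega$, and let $g:\Omega\to\mathbb R$. Let $\theta$ be uniform on $[0,T]$ and let $\omega\sim P_\theta$. Assume that either*

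(a) $g=y$, *or*

(b) $K'(T)-K'(0)\le T$.

*Then for every $t>0$*
$$
\mathbb E\,e^{-t(\theta-g)^2/2}\le\frac1{\sqrt{1+t}}+\frac5T\sqrt{\frac{2\pi}t}, \tag{4}
$$
*and*
$$
\mathbb E\ln|\theta-g|\ \ge\ \mathbb E\ln|\xi|-7T^{-2/3}. \tag{5}
$$

The main terms are the exact values for $g=y\sim\mathcal N(\theta,1)$. The use of a positive definite kernel below was suggested by Willerton's comparison of the spread and the magnitude of a metric space [11, Theorem 2].

*Proof.* Let $\phi_v$ be the density of $\mathcal N(0,v)$, and put $\tau=t/(1+t)$. On $[0,T]\times\Omega$ define the measure
$$
d\nu=w(\theta,\omega)P_\theta(\omega)\,d\theta,\qquad 
w=\frac{\phi_{1-\tau}(\theta-g)}{\phi_1(\theta-g)}=\sqrt{1+t}\;e^{-t(\theta-g)^2/2}.
$$
Inequality (4) says that the total mass of $\nu$ is at most $T+5\sqrt{2\pi/\tau}$. Put
$$
z=\theta+\frac\tau2(y-g),\qquad A=\{(\theta,\omega):0\le z\le T\}.
$$
In Step 1, primes denote values at a second point $(\theta',\omega')$.

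*Step 1. Symmetrization.* Since $\phi_\tau*\phi_{1-\tau}=\phi_1$, for every $\theta$ we have
$$
1=\sum_{\omega'}P_\theta(\omega')\int_{\mathbb R}\frac{\phi_\tau(\theta-\theta')\,\phi_{1-\tau}(\theta'-g')}{\phi_1(\theta-g')}\,d\theta' .
$$
Integrate this identity over $A$ against $\nu$, and keep only the points $(\theta',\omega')\in A$. This gives
$$
\nu(A)\ge\iint_{A\times A}\phi_\tau(\theta-\theta')\,U\,d\nu\,d\nu,\qquad 
U=\frac{P_\theta(\omega')\,\phi_1(\theta'-g')}{P_{\theta'}(\omega')\,\phi_1(\theta-g')}.
$$
Explicitly,
$$
\ln U=(\theta-\theta')(y'-g')-K(\theta)+K(\theta')+\tfrac12(\theta^2-\theta'^2).
$$
Let $\tilde U$ be $U$ with the two points exchanged, and let $\Delta=(y-g)-(y'-g')$. The partition functions cancel in the product: $U\tilde U=e^{-(\theta-\theta')\Delta}$. By symmetry we may replace $U$ with $(U+\tilde U)/2$, which is at least $e^{-(\theta-\theta')\Delta/2}$. Moreover,
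$$
(\theta-\theta')^2+\tau(\theta-\theta')\Delta\le(z-z')^2 .
$$
Therefore
$$
\nu(A)\ \ge\ \iint_{A\times A}\phi_\tau(z-z')\,d\nu\,d\nu. \tag{6}
$$

*Step 2. The mass of $A$.* The form $\langle\alpha_1,\alpha_2\rangle=\int(\phi_\tau*\alpha_1)\,d\alpha_2$ on finite signed measures is positive semidefinite. Let $\alpha$ be the image of $\nu|_A$ under $z$. By (6), $\langle\alpha,\alpha\rangle\le\nu(A)$.

Let $\lambda$ be Lebesgue measure on $[0,T]$ plus an atom of mass $c=1/(2\phi_\tau(0))=\sqrt{\pi\tau/2}$ at each endpoint. The Gaussian tail bound $\int_v^\infty\phi_\tau\le c\,\phi_\tau(v)$, valid for $v\ge0$, gives $\phi_\tau*\lambda\ge1$ on $[0,T]$. Hence $\langle\alpha,\lambda\rangle\ge\nu(A)$. Also
$$
\langle\lambda,\lambda\rangle\le T+2c+4c^2\phi_\tau(0)=T+4c.
$$
Expanding $\langle\alpha-\lambda,\alpha-\lambda\rangle\ge0$, we obtain
$$
\nu(A)\le T+2\sqrt{2\pi\tau}.
$$
In case (a) we have $z=\theta$, so $A$ is the whole space and (4) follows.

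*Step 3. The complement of $A$ in case (b).* We may assume from the outset that $K'(0)=0$, by adding a constant to $y$. Since $K$ is convex, $0\le K'\le T$ on $[0,T]$. We may also assume $0\le g\le T$, because truncating $g$ can only decrease $|\theta-g|$.

If $y(\omega)>T$, then $P_\theta(\omega)$ increases with $\theta$ on $[0,T]$. Hence
$$
\nu(y>T)\le\sum_\omega P_T(\omega)\int_{\mathbb R}w\,d\theta=\sqrt{2\pi/\tau}.
$$
The same bound holds for $\nu(y<0)$.

If $0\le y\le T$ and $z<0$, then $g>2\theta/\tau$, and so $g-\theta\ge\theta/\tau$. The mass of such points is at most
$$
\int_0^\infty\sqrt{1+t}\;e^{-t\theta^2/(2\tau^2)}d\theta=\sqrt{\pi\tau/2}.
$$
The case $z>T$ is symmetric. The total mass of $\nu$ is thus at most $T+3\sqrt{2\pi\tau}+2\sqrt{2\pi/\tau}$. As $\tau<1$, this proves (4).

*Step 4. The logarithm.* Frullani's formula $\ln v^2=\int_0^\infty(e^{-t/2}-e^{-tv^2/2})\,dt/t$ gives
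$$
2\big(\mathbb E\ln|\theta-g|-\mathbb E\ln|\xi|\big)=\int_0^\infty\Big(\frac1{\sqrt{1+t}}-\mathbb E\,e^{-t(\theta-g)^2/2}\Big)\frac{dt}t .
$$
The bracket is always at least $-t/2$. By (4), it is also at least $-13/(T\sqrt t)$. Use the first bound for $t\le9T^{-2/3}$ and the second for larger $t$. The integral is then at least $-(9/2+26/3)T^{-2/3}\ge-14T^{-2/3}$. ∎

*Proof of Theorem 1.* Let $\delta=\beta^{-2/5}/2$, and let $u$ be uniform on $[1/2,1/2+\delta]$. Put
$$
\theta=\sqrt2\beta(u-1/2),\qquad g=y=\sqrt2\beta(af-1/2).
$$
Since $M=2af$, the family (2) is as in Lemma 1(a), with $T=\beta^{3/5}/\sqrt2$. We have $|1-af/u|=|\theta-g|/(\sqrt2\beta u)$. Averaging (3) over $u$ and applying (5),
$$
E\ge-\ln(e^{\gamma/2}\beta)-\ln(1+2\delta)-7T^{-2/3}.
$$
The two error terms add up to at most $(1+7\cdot2^{1/3})\beta^{-2/5}<10\beta^{-2/5}$. ∎

### 3.2. A general bound on the guaranteed rate

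We now drop every connection between the energy and the decoder.

**Theorem 2.** *Let $L\ge1$. Every affine step of strength at most $L$ satisfies*
$$
E\ \ge\ -\ln\big(e^{\gamma/2}\sqrt{2L}\big)-12L^{-1/4}.
$$
*In particular, the guaranteed rate of any $N$-qubit step is at most $(2e^{\gamma/2}+o(1))\beta\sqrt N$ as $\beta^2N\to\infty$.*

*Proof.* The function $\psi(u)=\beta^2\,\mathbb E_uM$ is nondecreasing, and $\psi(1)-\psi(1/2)\le L$. Cut $[1/2,1]$ into $p=\lceil L^{1/8}/2\rceil$ intervals, across each of which $1/u$ changes by $1/p$. One of them, $[v,w]$, satisfies $\psi(w)-\psi(v)\le L/p$. Its length is $w-v=vw/p$.

Let $u$ be uniform on $[v,w]$. Put $\lambda=\sqrt{L/(vw)}$ and
$$
\theta=\lambda(u-v),\qquad y=\beta^2M/\lambda,\qquad g=\lambda(af-v).
$$
Then $T=\sqrt{Lvw}/p\ge\sqrt L/(2p)$, and $K'(T)-K'(0)\le L/(p\lambda)=T$. So Lemma 1(b) applies.

We have $|1-af/u|=|\theta-g|/(\lambda u)$ and $\mathbb E\ln u\le\ln\frac{v+w}2$. Hence (3) and (5) give
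$$
E\ge-\ln\big(e^{\gamma/2}\sqrt{2L}\big)-\ln\frac{v+w}{2\sqrt{vw}}-7T^{-2/3}.
$$
The first error term equals $\frac12\ln\big(1+\frac{vw}{4p^2}\big)\le\frac1{8p^2}\le\frac12L^{-1/4}$. Since $p\le L^{1/8}$, the second is at most $7\cdot2^{2/3}L^{-1/4}<11.2\,L^{-1/4}$.

For $N$-qubit steps take $L=2\beta^2N$. ∎

### 3.3. A model based on ferromagnetic blocks

**Theorem 3.** *Fix $\beta>0$. There are $N$-qubit steps with*
$$
E=-\ln\big(2e^{\gamma/2}\beta\sqrt N\big)+o(1)\qquad(N\to\infty),
$$
*uniformly in $a\in[1/2,1)$.*

**Remark 2.** The example combines the cliques of [8] with the classical design of a flash analog-to-digital converter. Each clique compares $u$ with one threshold, and the decoder counts the outcomes. The thresholds are spaced so that the relative error has asymptotically the same law for all $u$. They are obtained by multiplying a fixed table by $a$, so no division by $a$ occurs. The purpose of the example is to show that Theorem 2 is sharp. It is not proposed as a practical way to divide.

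*Proof.* By Theorem 2, it suffices to bound $E$ from above. All estimates are uniform in $a$ and $u$, and $N$ is large.

*Construction.* Put
$$
m=\lceil N^{2/3}\rceil,\quad \delta=1/\ln N,\quad j_0=\lfloor(a-\delta)m\rfloor,\quad j_1=\lceil(2a+\delta)m\rceil .
$$
Let $k$ be the largest odd integer with $k(j_1-j_0)\le N$. Then $k\asymp N^{1/3}$ and $akm=(1+o(1))N$.

For $j_0<j\le j_1$, take disjoint blocks $B_j$ of $k$ spins and thresholds $v_j=am/j$. The energy is
$$
-\sum_j\Big[(u-v_j)\sum_{i\in B_j}\sigma_i+\sum_{\substack{i,i'\in B_j\\ i<i'}}\sigma_i\sigma_{i'}\Big].
$$
Since $|u-v_j|\le1/2+o(1)$, it satisfies Definition 2. Let $X_j=1$ if most spins of $B_j$ are negative, and let $X_j=0$ otherwise. The decoder is
$$
f=m/S,\qquad S=j_0+\sum_jX_j .
$$
The exact correction $u/a$ corresponds to $S=j_*:=am/u$. The point $j_*$ lies in $[j_0+\delta m,\,j_1-\delta m]$, and $1/3\le j_*/j\le3$ for all $j\in[j_0,j_1]$.

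*One block.* Flipping $i\le(k-1)/2$ spins of an aligned block raises the energy by at least $2i(k-i)-2i\ge i(k-1)$. So the total weight of the states with a given majority exceeds the weight of the corresponding aligned state by a factor of at most $(1+e^{-\beta^2(k-1)})^k=1+O(N^{-2})$. With $\Lambda(z)=1/(1+e^{-z})$, we obtain
$$
p_j:=\mathbb P(X_j=1)=\Lambda\big(2\beta^2k(v_j-u)\big)+O(N^{-2}).
$$

*The count.* Put $D=j_*/(2\beta^2ku)\asymp N^{1/3}$ and $z_j=(j_*-j)/D$. Then $2\beta^2k(v_j-u)=z_j\,j_*/j$. Since $\Lambda'(z)\le e^{-|z|}$,
$$
\sum_j|p_j-\Lambda(z_j)|\le\sum_j\frac Dj\,z_j^2e^{-|z_j|/3}+o(1)=O(D^2/m)+o(1)=O(1).
$$
The $X_j$ are independent, $\Lambda$ is monotone, and $\Lambda(1-\Lambda)=\Lambda'$ is unimodal. Comparing sums with integrals, and using $De^{-\delta m/D}\to0$, we get
$$
\mathbb ES=j_*+O(1),\qquad \operatorname{Var}S=D+O(1). \tag{7}
$$

*The rate.* Let $Q(\cdot,u)$ be the quantile function of $V=(j_*-S)/\sqrt D$. By (7) and the Berry–Esseen theorem, for each $\eta\in(0,1)$ the value $Q(\eta,u)$ tends to the $\eta$-quantile of $\xi$, uniformly in $u$ and $a$. Also $\mathbb EV^2\le2$, so Chebyshev's inequality gives
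$$
|Q(\eta,u)|\le\sqrt{2/\min(\eta,1-\eta)}.
$$

The number $\varepsilon=\sqrt D/j_*=(2\beta^2akm)^{-1/2}$ does not depend on $u$. As $f$ is an increasing function of $V$,
$$
\Big|1-\frac{a\,q(\eta,u)}u\Big|=\frac{\varepsilon|Q(\eta,u)|}{1-\varepsilon Q(\eta,u)} .
$$
The denominator is a value of $S/j_*$, so it is at least $1/3$. Hence $\ln(r(\eta)/\varepsilon)$ has an integrable majorant. The reverse Fatou lemma now gives
$$
E\le\ln\varepsilon+\mathbb E\ln|\xi|+o(1)=-\ln\big(2e^{\gamma/2}\beta\sqrt N\big)+o(1).\qquad∎
$$

In the least-squares formulation the right-hand side appears only in the fields. The order $\sqrt N$ depends on this feature.

**Proposition 2.** *Suppose that in Definition 2 the couplings may also be affine in $u$, with $|J_{ij}(u)|\le1$ and $|J'_{ij}|\le1$. Then for fixed $\beta$ the best guaranteed rate is of order $N$.*

*Proof.* The strength is at most $\beta^2N(N+1)$, so Theorem 2 bounds the rate by $O(N)$.

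For the example take $m=\lfloor N/2\rfloor$, and define $j_0,j_1,v_j$ as before. Use one ferromagnetic clique with unit couplings on $k=N/3+O(1)$ spins, $k$ odd, and let $Y$ be its total spin. For each $j$ add one further spin $\sigma_j$ with energy $-(u-v_j)\sigma_jY$. Let $X_j=1$ if $\sigma_jY<0$ and $X_j=0$ otherwise, and decode as before.

Summing over the $\sigma_j$ gives the factor $\prod_j2\cosh(\beta^2(u-v_j)Y)$, which is largest when $|Y|=k$. So the clique is aligned except with exponentially small probability. Given alignment, the $X_j$ are independent with $p_j=\Lambda(2\beta^2k(v_j-u))$, and (7) holds with $D\asymp1$. Thus $\mathbb E(S-j_*)^2=O(1)$. Chebyshev's inequality gives $r(\eta)\le C_\beta N^{-1}\min(\eta,1-\eta)^{-1/2}$, and hence $E\le-\ln N+O(1)$. ∎

### 3.4. Adaptive algorithms

The guaranteed rate is a worst case over $u$, so the true rate may be higher. An algorithm might also learn from its earlier samples. We now bound both effects together.

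**Definition 3.** An *adaptive algorithm of strength $L$* knows $a$ and $\beta$. At step $n$ it chooses a sampler (2) of strength at most $L$, as an arbitrary function of the history
$$
\mathcal H_n=(s_0,\omega_0,\dots,s_{n-1},\omega_{n-1},s_n).
$$
It receives $\omega_n\sim P_{u_n}$ and chooses $x_{n+1}$ as an arbitrary function of $(\mathcal H_n,\omega_n)$.

Some restriction on access to $b$ is necessary, since otherwise the classical part could compute $b/a$ by itself. Definition 3 grants it the information used by the algorithms of [7], with unlimited memory and computation.

**Theorem 4.** *There is a function $R(L)$ with the following properties.*

1. *For every adaptive algorithm of strength $L$, almost every $b\in\mathbb R$ and every $\rho>R(L)$, we have $\rho^n|x_n-b/a|\to\infty$ almost surely.*
2. *$R(L)\le4.1\sqrt L+72$ for all $L>0$.*
3. *$R(L)\le1.3\,e^{\gamma/2}\sqrt{2L}$ for all sufficiently large $L$.*

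**Remark 3.** Take $L=2\beta^2N$ with $\beta$ fixed and $N$ large. By Theorems 3 and 4, the best true rate achievable with $N$-qubit steps for almost every $b$ lies between $1-o(1)$ and $1.3$ times $2e^{\gamma/2}\beta\sqrt N$. The gap is less than $0.4$ bit per call.

We need two lemmas. The first bounds the information in a sample, and the second bounds the information in a scale. We write $I$ for mutual information, $H$ for entropy and $\mathsf h$ for differential entropy, all with natural logarithms. Two known results will be used.

* *Efroimovich's inequality* ([12]; see [13, eq. (3)]). If a real parameter $w$ has an absolutely continuous density $\varpi$, and a smooth model on a finite set has Fisher information $\mathcal I(w)$, then $2\pi e\cdot e^{-2\mathsf h(w\mid\omega)}\le\int\varpi'^2/\varpi+\mathbb E\,\mathcal I(w)$.
* *Log-concave densities* ([14, Theorem 2.3 and Corollary 4.5]). If $X$ has a log-concave density $p$ on $\mathbb R$, then $\operatorname{Var}\ln p(X)\le1$ and $\|p\|_\infty\le e^{1-\mathsf h(X)}$.

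**Lemma 2.** *Let the sampler (2) have strength at most $L$, and let $u$ be random in $[1/2,1]$. Then*
$$
e^{I(u;\omega)}\le\sum_\omega\max_uP_u(\omega)\le\sqrt{L/(4\pi)}+5. \tag{8}
$$
*If $u$ has a log-concave density, then $I(u;\omega)\le\frac12\ln\frac L{4\pi e}+o(1)$ as $L\to\infty$, uniformly in the sampler and the density.*

*Proof.* The first inequality in (8) is Shtarkov's classical bound. It follows from $I\le\mathbb E\ln(P_u(\omega)/Q(\omega))$ with the distribution $Q\propto\max_uP_u$.

For the second, apply Lemma 1(b) with $\theta=\sqrt{2L}(u-1/2)$ and $T=\sqrt{L/2}$. Multiply (4) by $T\sqrt{t/(2\pi)}$ and let $t\to\infty$. For every $g$ with values in $(0,T)$ this gives $\sum_\omega P_{\theta=g(\omega)}(\omega)\le T/\sqrt{2\pi}+5$. Now take the supremum over $g$.

Let $u$ have a log-concave density $p$. Pass to the parameter $w=\int_{1/2}^u\sqrt p$. It ranges over an interval $(0,W)$, and $W^2\le1/2$ by the Cauchy–Schwarz inequality. With $\psi(u)=\beta^2\mathbb E_uM$, the Fisher information in $w$ is $\psi'(u)/p(u)$, whose mean is at most $L$.

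The density of $w$ is $\varpi(w)=\sqrt{p(u)}$. Its derivative $\varpi'(w)=\frac12(\ln p)'(u)$ is nonincreasing. So $\varpi$ is concave, which implies
$$
\varpi\le2/W,\qquad |\varpi'|\le\varpi/\min(w,W-w). \tag{9}
$$

To handle the endpoints, fix $0<\epsilon<1/8$. Choose a smooth $\zeta:[0,1]\to[0,1]$ that vanishes near $0$ and $1$ and equals $1$ on $[\epsilon,1-\epsilon]$. Let $Z\in\{0,1\}$ be independent of $\omega$ given $w$, with $\mathbb P(Z=1\mid w)=\zeta(w/W)^2$.

By (9), $\mathbb P(Z=0)\le4\epsilon$, and the density of $w$ given $Z=1$ has Fisher information at most $C_\epsilon/W^2$. Its entropy is at most $\ln W$. Efroimovich's inequality therefore gives
$$
I(w;\omega\mid Z=1)\le\frac12\ln\frac{C_\epsilon+L/(2-8\epsilon)}{2\pi e}.
$$
On the event $Z=0$ use (8). Since $I(u;\omega)\le H(Z)+I(w;\omega\mid Z)$, we obtain
$$
I(u;\omega)-\frac12\ln\frac L{4\pi e}\le H(Z)+2\epsilon-\frac12\ln(1-4\epsilon)+o(1).
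$$
Here $H(Z)$ is at most the binary entropy of $4\epsilon$. Let $L\to\infty$ and then $\epsilon\to0$. ∎

**Lemma 3.** *Let $X$ have a log-concave density, and let $s=\operatorname{sign}(X)\,2^{\lceil\log_2|X|\rceil}$. Then $H(s)\le\ln14.3$. Moreover, $\sum_v\mathbb P(s=v)\ln^2\mathbb P(s=v)$ is bounded by an absolute constant.*

*Proof.* Conditioning on the sign preserves log-concavity and costs at most $\ln2$ in entropy. So let $X>0$ and $\kappa=\lceil\log_2X\rceil$. We show that $H(\kappa)\le\ln7.15$. The tail $F(x)=\mathbb P(X>x)$ is log-concave, and $F(0)=1$.

Choose $x_1$ with $F(x_1)=1/e$. Then $F(x)\ge e^{-x/x_1}$ for $x\le x_1$, and $F(x)\le e^{-x/x_1}$ for $x\ge x_1$. So $\mathbb P(\kappa=k)$ decays at least geometrically on both sides of $\log_2x_1$, with absolute constants. This proves the second assertion and the convergence of the sums below.

Let $X_0$ be a standard exponential variable. The density of $\log_2X_0$ modulo 1 has Fourier coefficients $\Gamma(1+2\pi in/\ln2)$. Since $|\Gamma(1+iy)|^2=\pi y/\sinh\pi y$, this density is within $\epsilon_0=10^{-4}$ of 1. Its value at $\log_2\lambda$ is $\lambda\,\Sigma(\lambda)\ln2$, where $\Sigma(\lambda)=\sum_{k\in\mathbb Z}2^ke^{-\lambda2^k}$. Put $c=(1+\epsilon_0)/\ln2$ and $\kappa_\lambda=\lceil\log_2(X_0/\lambda)\rceil$. Using $\mathbb E\ln X_0=-\gamma$, we get
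$$
\Sigma(\lambda)\le\frac c\lambda,\qquad \ln2\cdot\mathbb E\kappa_\lambda\ge-\gamma-\ln\lambda+\frac{1-\epsilon_0}2\ln2. \tag{10}
$$

Choose $\lambda$ so that $\Sigma(\lambda)=\mathbb E2^\kappa=\sum_k2^kF(2^k)$. Put $d_k=F(2^k)-e^{-\lambda2^k}$, so that $\sum_k2^kd_k=0$. The function $\ln F(x)+\lambda x$ is concave and vanishes at $0$. Hence there is $x_*\in(0,\infty)$ such that $d_k(1-2^k/x_*)\ge0$ for all $k$. Summing over $k$ gives $\mathbb E\kappa-\mathbb E\kappa_\lambda=\sum_kd_k\ge0$.

Finally, let $\lambda'=1/\Sigma(\lambda)$, and apply Gibbs' inequality with the distribution $2^ke^{-\lambda'2^k}/\Sigma(\lambda')$. By (10), $\Sigma(\lambda')\le c^2/\lambda$. Therefore
$$
H(\kappa)\le\ln\Sigma(\lambda')+1-\ln2\cdot\mathbb E\kappa\le2\ln c+1+\gamma-\frac{1-\epsilon_0}2\ln2<1.965<\ln7.15.\qquad∎
$$

*Proof of Theorem 4.* Put $R(L)=14.3\,\sup e^{I(u;\omega)}$, where the supremum is over samplers of strength at most $L$ and log-concave densities on $[1/2,1]$. Item 2 follows from (8). Item 3 follows from the second part of Lemma 2, because
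$$
14.3/\sqrt{4\pi e}<2.45<1.3\sqrt2\,e^{\gamma/2}.
$$

To prove item 1, let $b$ be uniform on a bounded interval. There are only countably many histories, so almost surely no residual vanishes.

Let $p_n$ be the density of $b$ given $\mathcal H_n$. For a fixed history, each observed scale confines $b$ to an interval, and each $u_i$ is an affine function of $b$. Also, $\ln P_u(\omega)$ is concave in $u$. So $p_n$ is log-concave, and so is the density of $b$ given $(\mathcal H_n,\omega_n)$.

Let $\mathsf h_n$ be the entropy of $p_n$, and put $\iota_n=\ln p_n(b)+\mathsf h_n$. Then $\mathbb E(\iota_n\mid\mathcal H_n)=0$ and $\mathbb E\iota_n^2\le1$. Bayes' formula gives
$$
\mathsf h_n-\mathsf h_{n+1}=X_n+Y_n+\iota_n-\iota_{n+1},
$$
where
$$
X_n=\ln\frac{P_{u_n}(\omega_n)}{\mathbb P(\omega_n\mid\mathcal H_n)},\qquad Y_n=-\ln\mathbb P(s_{n+1}\mid\mathcal H_n,\omega_n).
$$
Given $\mathcal H_n$, the mean of $X_n$ is the mutual information between $u_n$ and $\omega_n$. By Lemma 3, the mean of $Y_n$ is at most $\ln14.3$. Hence
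$$
\mathbb E(\mathsf h_n-\mathsf h_{n+1}\mid\mathcal H_n)\le\ln R(L).
$$

These increments have uniformly bounded second moments. For $Y_n$ this is Lemma 3. For $X_n$ it follows from $\mathbb Ee^{-X_n}=1$ and from $\mathbb Ee^{X_n}\le\sqrt{L/(4\pi)}+5$, which holds by the second inequality in (8). The strong law for martingale differences, together with $\|p_n\|_\infty\le e^{1-\mathsf h_n}$, now gives
$$
\limsup_{n\to\infty}\|p_n\|_\infty^{1/n}\le R(L)\quad\text{almost surely.} \tag{11}
$$

Take $R(L)<\rho_1<\rho_2<\rho$. Since $x_n$ is determined by $\mathcal H_n$,
$$
\mathbb P\big(|b-ax_n|\le\rho_2^{-n},\ \|p_n\|_\infty\le\rho_1^n\big)\le2(\rho_1/\rho_2)^n .
$$
By (11) and the Borel–Cantelli lemma, almost surely $|b-ax_n|>\rho_2^{-n}$ for all large $n$. Thus $\rho^n|x_n-b/a|\to\infty$. It suffices to consider rational $\rho$ and countably many intervals, so Fubini's theorem gives item 1. ∎

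## 4. Conclusions

In the Boltzmann model with the least-squares objective, the guaranteed rate $e^{\gamma/2}\beta$ of [7] is asymptotically optimal over all encodings. Changing the energy and the decoder removes the saturation in the number of qubits. For the $N$-qubit steps of Definition 2 at fixed temperature, the best guaranteed rate is $(2e^{\gamma/2}+o(1))\beta\sqrt N$, so each additional correct bit per call costs a fourfold increase in qubits. For large $N$ and almost every $b$, adaptivity in the sense of Definition 3 adds less than $0.4$ bit per call. The exact constant for adaptive algorithms, and the optimum on hardware graphs of bounded degree, are not determined here.
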